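# Adversarial Kelly Betting with Announced Ranges: The Price of Matching the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gambler bets on adversarial outcomes and is told a bound on each outcome just before betting. The bounds are otherwise arbitrary. We determine the minimax regret in log-wealth against the best constant fraction that is legal in every round. For one real coin it is $2\ln T+O(1)$, compared with $\frac12\ln T+O(1)$ when the bound is constant. For $m$ coins in Euclidean spaces of finite total dimension $d$, each with its own bound, it is $\frac{d+3m}{2}\ln T+O_d(1)$. For $d$ real coins and $T\ge 2d\log_2(2d)$, it is $d\ln(T^2/d)+O(d)$ with a universal constant. When the horizon is unknown, a series test characterizes, up to a factor depending on $d$, the nonincreasing shares of the oracle's wealth that can be guaranteed.

## 1 Introduction

Orabona and Pál [2015] study betting on real outcomes $g_t$ when a *hint* $G_t\ge|g_t|$ is announced before each bet. Write
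$$\theta_T=\sum_{t\le T}g_t,\qquad M_T=\max_{t\le T}G_t,\qquad N_T=\sum_{t\le T}\frac{|g_t|}{G_t}\le T .$$
Their final bound on the wealth, from initial wealth $\epsilon$, is
$$L_T\ge\frac{\epsilon}{\sqrt{1+N_T}}\exp\left(\frac{\theta_T^2}{2M_T^2(1+N_T)}\right).\tag{1}$$
The exponential in (1) is a lower estimate of the wealth of the Kelly oracle,
$$W_T^*=\max_{|\beta|\le 1/M_T}\ \prod_{t\le T}(1+\beta g_t),$$
and it can be exponentially smaller. We replace it by the oracle itself. In the same game, one strategy ensures for all $T$
$$L_T\ge\frac{\epsilon\,W_T^*}{4(1+N_T)^2\,\big(3+\log_2(1+N_T)\big)^2}.\tag{2}$$
The power 2 on $1+N_T$ cannot be lowered. Splitting the initial wealth gives (1) and (2) together at a cost of a factor 2. Our main result, Theorem 1, determines the optimal loss factor up to dimension-dependent constants, for any finite number of finite-dimensional coins, with or without a horizon.

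**Earlier work.** With a constant hint, the one-coin game is a two-asset portfolio problem, with minimax regret $\frac12\ln T+O(1)$ [Cover and Ordentlich, 1996, Ordentlich and Cover, 1998]. Known-range betting also underlies the optimization algorithms of Orabona and Pál [2016], Orabona and Tommasi [2017], and Cutkosky and Orabona [2018].

For nondecreasing hints, Cutkosky [2019] competes with half of the legal interval of fractions, with a regret that depends on the scale of the data. Mhammedi and Koolen [2020] obtain a second-order exponent, with a loss factor that grows with the ratio between the final and the initial scale. That ratio can be removed from regret bounds for linear optimization [Kempka et al., 2019, Mhammedi and Koolen, 2020, Jacobsen and Cutkosky, 2022, Zhang et al., 2024], but these bounds do not compete with $W_T^*$. For the square loss, Chen et al. [2026] prove scale-invariant regret of order $\log T$ in dimension one, and show that sublinear regret is impossible in higher dimension. To our knowledge, the minimax regret against the Kelly oracle under varying hints was not known, even for one coin.

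**Borrowed ideas.** The improper prior $d\eta/\eta$, with the initial wealth subtracted, is from Koolen and van Erven [2015]. Kempka et al. [2019] also pay for scale invariance with an additive charge per round. Section 3.2 uses sleeping experts [Freund et al., 1997] and the shrinking argument of Blum and Kalai [1999]. The impossibility results use fair random signs, as do Orabona and Pál [2015, Theorem 2], a change of measure in the manner of Shtarkov [1987], and repeated short tests in the manner of Page [1954].

## 2 Kelly Betting

There are $m$ coins. Coin $j$ takes values in $\mathbb R^{d_j}$ with the Euclidean norm, and $d=\sum_jd_j$. Vectors in $\mathbb R^d$ are written in blocks, $\beta=(\beta_1,\dots,\beta_m)$. The gambler starts with $L_0=\epsilon$. In round $t$:

1. The adversary announces hints $G_{t,1},\dots,G_{t,m}\ge0$.
2. The gambler chooses a fraction $\beta_t$ that is *legal*, meaning $\sum_j\|\beta_{t,j}\|G_{t,j}\le1$. The stake is $w_t=L_{t-1}\beta_t$.
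3. The adversary reveals $g_t$ with $\|g_{t,j}\|\le G_{t,j}$, and $L_t=L_{t-1}(1+\langle\beta_t,g_t\rangle)$.

Legality says exactly that no permitted outcome makes the factor $1+\langle\beta_t,g_t\rangle$ negative. Strategies are deterministic. Define
$$W_t(\beta)=\prod_{i\le t}(1+\langle\beta,g_i\rangle),\qquad W_t^*=\max\{W_t(\beta):\beta\text{ is legal in rounds }1,\dots,t\}\ge1 .$$
The minimax regret is $\mathcal R_T=\inf\sup\ln(\epsilon W_T^*/L_T)$, with the infimum over strategies and the supremum over hints and outcomes. For $q:\{1,2,\dots\}\to[0,\infty)$, let $\mathcal C(q)\in[0,\infty]$ be the infimum of the initial wealths from which some strategy ensures
$$L_t\ge q(t)\,W_t^*\qquad\text{for all }t\ge1\text{ and all sequences.}$$

**Theorem 1.** *Let $\rho=(d+3m)/2$.*

*(a) There are $c_d,C_d>0$, depending only on $d$, such that for every nonincreasing $q$,*
$$c_d\sum_{t\ge1}t^{\rho-1}q(t)\ \le\ \mathcal C(q)\ \le\ C_d\sum_{t\ge1}t^{\rho-1}q(t).$$

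*(b) $\mathcal R_T=\rho\ln T+O_d(1)$.*

*(c) If all coins are real ($m=d$) and $T\ge2d\log_2(2d)$, then $|\mathcal R_T-d\ln(T^2/d)|\le Cd$ for a universal $C$.*

*For $m=1$, parts (a) and (b) remain true when the hints must be nondecreasing.*

Section 3 constructs the strategies, and Section 4 shows that they cannot be improved. For $m\ge2$ the adversary of Section 4 uses hints that may decrease. Constants $c,C$ may change between occurrences and depend only on their subscripts.

Two operations will be used throughout.

*Padding.* Repeating the last hints with zero outcomes changes neither $L_t$ nor $W_t^*$. So a guarantee at time $T$ also holds at every earlier time. In particular $e^{\mathcal R_T}=\mathcal C(\mathbf 1\{t\le T\})$, and (b) follows from (a).

*Mixing.* Dividing the initial wealth among strategies and adding their stakes gives a strategy whose wealth is the sum of their wealths. Stakes on a coin with zero hint have no effect, and we set them to zero. Legality then makes infinite sums and integrals of stakes converge.

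The next lemma compares the oracle with the earlier exponents. For $u\in\mathbb R^d$, let
$$X(u)=\sum_{t\le T}\langle u,g_t\rangle,\qquad V(u)=\sum_{t\le T}\langle u,g_t\rangle^2,\qquad H(u)=\max_{t\le T}\sum_j\|u_j\|G_{t,j}.$$

**Lemma 1.** *If $X(u)>0$, then*
$$\ln W_T^*\ge \frac{X(u)^2}{2V(u)+2H(u)X(u)}.$$
*For one real coin with outcomes not all zero, also $\ln W_T^*\ge\theta_T^2/(2M_T\sum_t|g_t|)$.*

*Proof.* Drop the argument $u$ and set $\eta=X/(V+HX)<1/H$, so that $\eta u$ is legal. For $0\le c<1$ and $x\ge-c$ we have $\ln(1+x)\ge x-\frac{x^2}{2(1-c)}$. Hence
$$\ln W_T(\eta u)\ge\eta X-\frac{\eta^2V}{2(1-\eta H)}=\frac{\eta X}2 .$$
For the second claim, let $M=M_T$ and $\beta=\tanh(\eta M)/M$ with $\eta\in\mathbb R$. By concavity,
$$\ln(1+\beta g_t)\ge\eta g_t-\frac{|g_t|}{M}\ln\cosh(\eta M)\ge\eta g_t-\frac{\eta^2M|g_t|}2 .$$
Sum over $t$ and maximize over $\eta$. □

Since $\sum_t|g_t|\le M_TN_T$, the second claim dominates the exponent in (1). For $m=1$ and $u=\sum_tg_t$, the first dominates the exponent of the FreeGrad algorithm of Mhammedi and Koolen [2020], although their loss factor, unlike ours, is dimension-free. Orabona and Pál [2015] also give variants normalized by $\sum_t|g_t|G_t$, which are not comparable with $W_T^*$ in general.

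## 3 Algorithm

### 3.1 Data dependent bound, one real coin

Rounds with zero hint can be ignored, so assume $G_t>0$. Define
$$v_t=\frac12\int_0^{1/M_t}\big(W_{t-1}(\eta)-W_{t-1}(-\eta)\big)\,d\eta .$$
The integrand is a polynomial, so $v_t$ can be computed in $O(t)$ arithmetic operations per round.

**Theorem 2.** *For every sequence and every $t$,*
$$\sum_{i\le t}v_ig_i\ge\frac{W_t^*}{2(1+N_t)}-1-\frac{N_t}2 .$$

*Proof.* Freeze each constant fraction when it first becomes illegal, and symmetrize:
$$U_t(\eta)=\prod_{i\le t:\ |\eta|M_i\le1}(1+\eta g_i),\qquad \bar U_t(\eta)=\frac{U_t(\eta)+U_t(-\eta)}2 .$$
For $0<\eta\le1/M_t$, the difference $\bar U_t-\bar U_{t-1}$ equals $\frac12\eta g_t(W_{t-1}(\eta)-W_{t-1}(-\eta))$. For larger $\eta$ it vanishes. Therefore
$$\sum_{i\le t}v_ig_i=\int_0^\infty(\bar U_t(\eta)-1)\,\frac{d\eta}\eta .$$

We first bound the negative part of the integrand. Since $U_t(\eta)U_t(-\eta)$ is a product of factors $1-\eta^2g_i^2\in[0,1]$,
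$$\bar U_t(\eta)\ge\sqrt{U_t(\eta)U_t(-\eta)}\ge U_t(\eta)U_t(-\eta)\ge1-\sum_{i\le t}\eta^2g_i^2\,\mathbf 1\{\eta M_i\le1\}.$$
So the negative part has integral at most $\sum_ig_i^2/(2M_i^2)\le N_t/2$.

It remains to show that the positive part has integral at least $W_t^*/(2(1+N_t))-1$. Let $\beta^*$ attain $W_t^*$. If $\beta^*=0$ the claim is trivial, so suppose $\beta^*\neq0$. Take $s\in(0,1]$ and put $x=\beta^*g_i\le|g_i|/G_i$. Then
$$1+sx\ge s^{|g_i|/G_i}(1+x).$$
This is clear for $x\le0$. For $x>0$ it follows from the weighted AM–GM inequality $(1+sx)/(1+x)\ge s^{x/(1+x)}$. Thus $\bar U_t(s|\beta^*|)\ge\frac12s^{N_t}W_t^*$. Substituting $\eta=s|\beta^*|$ and using $1/s\ge1$, the positive part has integral at least $\int_0^1(\frac12s^{N_t}W_t^*-1)\,ds$, as required. □

Given $n\ge1$, stake $2\epsilon v_t/(n+3)$ while $N_{t-1}\le n$, and nothing afterwards. In every active round $N_t\le n+1$, so for every permitted outcome
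$$L_t\ge\frac{\epsilon\,W_t^*}{(n+3)(1+N_t)}>0 .$$
In particular the bets are legal.

Mix these strategies over $n=2^i$, $i\ge0$, with weights $1/((i+1)(i+2))$. The least $i$ with $2^i\ge N_T$ satisfies $2^i+3\le4(1+N_T)$ and $i\le1+\log_2(1+N_T)$. This proves (2).

### 3.2 Data independent bound, many real coins

With several coins, each expert will guess when the scale of each coin becomes relevant and ignore that coin until then. Ignoring a coin can be costly when the other coins bring $1+\langle\beta,g_t\rangle$ close to zero. The expert insures against this by holding back a small, summable amount of cash.

**Theorem 3.** *For $m$ real coins and every $T$, there is a strategy such that for all $\tau\le T$,*
$$L_\tau\ge\epsilon\,W_\tau^*\,\big(8e^3(T+1)(1+T/m)\big)^{-m}.$$

*Proof.* **Epochs.** Let $A_{t,j}=\sum_{i\le t}G_{i,j}$. When $A_{t,j}>0$, round it up to an integer power of two. Denote the successive distinct values obtained by $\lambda_j^{(1)}<\lambda_j^{(2)}<\cdots$, and let $n_{t,j}\le t$ be the index of the value in round $t$. Put $n_{t,j}=0$ while $A_{t,j}=0$. The rounds with $n_{t,j}=n\ge1$ form *epoch $n$* of coin $j$. The hints of coin $j$ in this epoch sum to at most $\lambda_j^{(n)}$, and $\lambda_j^{(n+1)}\ge2\lambda_j^{(n)}$.

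**Experts.** An expert has parameters $s_j\in\{1,\dots,T+1\}$ and $\xi_j\in[-4,4]$ for each $j$. In round $t$ it computes
$$(x_{t,j},h_{t,j})=\begin{cases}(0,0)&\text{if }n_{t,j}=0,\\[2pt] \big(0,\ 2^{\,n_{t,j}+1-s_j}\,G_{t,j}/\lambda_j^{(n_{t,j})}\big)&\text{if }1\le n_{t,j}<s_j,\\[2pt] \big(\xi_j/\lambda_j^{(s_j)},\ 0\big)&\text{if }n_{t,j}\ge s_j.\end{cases}$$
Let $h_t=\sum_jh_{t,j}$. The expert bets the fraction $x_t/(1+h_t)$ if $x_t$ is legal in round $t$, and nothing otherwise. Summing epoch by epoch gives $\sum_th_{t,j}\le\sum_{n<s_j}2^{n+1-s_j}\le2$, so
$$\prod_t(1+h_t)\le e^{2m}.\tag{3}$$
Our strategy is the mixture of these experts with independent uniform parameters.

**Good experts.** Fix $\tau\le T$, let $\beta^*$ attain $W_\tau^*$, and set $\alpha=m/(T+m)$. Call coin $j$ *relevant* if some epoch $s$ that has begun by round $\tau$ satisfies $|\beta_j^*|\lambda_j^{(s)}>1$. In that case let $s_j^*$ be the first such epoch. Otherwise let $s_j^*=n_{\tau,j}+1$.

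In both cases, $|\beta_j^*|\lambda_j^{(n)}\le2^{n+1-s_j^*}$ for $1\le n<s_j^*$. So an expert with $s_j=s_j^*$ has
$$|\beta_j^*|\,G_{t,j}\le h_{t,j}\qquad\text{whenever }t\le\tau\text{ and }n_{t,j}<s_j^*.\tag{4}$$

For a relevant coin, let $t$ be the first round of epoch $s_j^*$. Then $|\beta_j^*|A_{t-1,j}\le1$ by minimality, and $|\beta_j^*|G_{t,j}\le1$ by legality. Since $\lambda_j^{(s_j^*)}<2A_{t,j}$, the number $\xi_j^*=\beta_j^*\lambda_j^{(s_j^*)}$ satisfies $1<|\xi_j^*|<4$.

Call an expert *good* if $s_j=s_j^*$ for all $j$ and $\xi_j/\xi_j^*\in[1-\alpha,1]$ for all relevant $j$. The good experts have total weight at least $(\alpha/(8(T+1)))^m$.

**Wealth of a good expert.** Put $\beta_j=\xi_j/\lambda_j^{(s_j)}$ for relevant coins and $\beta_j=\beta_j^*$ for the others. Then $\beta=(1-\alpha)\beta^*+\alpha\beta'$ with $|\beta_j'|\le|\beta_j^*|$. Also $|x_{t,j}|\le|\beta_j^*|$. So $\beta'$ and $x_t$ are legal in every round $t\le\tau$, and (4) gives
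$$1+h_t+\langle x_t,g_t\rangle\ \ge\ 1+\langle\beta,g_t\rangle\ \ge\ (1-\alpha)(1+\langle\beta^*,g_t\rangle).$$
The expert's wealth is multiplied in round $t$ by the left side divided by $1+h_t$. By (3) and $(1-\alpha)^T\ge e^{-m}$, its total growth is at least $e^{-3m}W_\tau^*$. Multiplying by the weight of the good experts proves the theorem. □

This gives the upper bound on $\mathcal R_T$ in Theorem 1(c).

### 3.3 Data independent bound, vector coins

Let $u=(u_1,\dots,u_m)$ have independent blocks, each uniform on the unit sphere of $\mathbb R^{d_j}$.

**Lemma 2.** *Let $\tau\le T$, let $\beta^*$ attain $W_\tau^*$, and put $r_j=\|\beta_j^*\|$. Then*
$$\mathbb E\,W_\tau(r_1u_1,\dots,r_mu_m)\ge c_d\,T^{-(d-m)/2}\,W_\tau^* .$$

*Proof.* Write $\beta_j^*=r_ju_j^*$ with unit vectors $u_j^*$. The affine functions
$$\ell_t(u)=\frac{1+\sum_jr_j\langle u_j,g_{t,j}\rangle}{1+\langle\beta^*,g_t\rangle}$$
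are well defined because $W_\tau^*\ge1$. They are nonnegative on the product of the unit balls, and there $\prod_t\ell_t$ is maximized at $u^*$. Differentiating in the direction of $-u^*$ gives
$$\sum_{t\le\tau}\ell_t(-u^*)\le\tau.\tag{5}$$

Fix $t$ and write $\ell_t(u)=1+\sum_j\langle a_j,u_j-u_j^*\rangle$. Decompose $a_j=p_ju_j^*+z_j$ with $z_j\perp u_j^*$. Nonnegativity gives $\sum_j(\|a_j\|+p_j)\le1$. Consequently $\sum_j\max(p_j,0)\le\frac12$. By $\|z_j\|^2=\|a_j\|^2-p_j^2$ and Cauchy–Schwarz,
$$\Big(\sum_j\|z_j\|\Big)^2\le\sum_j(\|a_j\|+p_j)\cdot\sum_j(\|a_j\|-p_j)\le1-2\sum_jp_j=\ell_t(-u^*).$$

Let $\phi=(2T)^{-1/2}$, and suppose that each $u_j$ makes an angle $\phi_j\le\phi$ with $u_j^*$. Define the reflection $u_j'=2\langle u_j,u_j^*\rangle u_j^*-u_j$. The values $\ell_t(u)$ and $\ell_t(u')$ are
$$1-\sum_jp_j(1-\cos\phi_j)\pm\sum_j\langle z_j,u_j\rangle .$$
Hence
$$\ell_t(u)\ell_t(u')\ge(1-\phi^2/4)^2-\phi^2\ell_t(-u^*)\ge1-\phi^2\big(\tfrac12+\ell_t(-u^*)\big).$$
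By (5), the subtracted terms sum to at most $3/4$. So $\prod_t\ell_t(u)\ell_t(u')\ge1/4$, and the average of $\prod_t\ell_t(u)$ and $\prod_t\ell_t(u')$ is at least $1/2$.

The reflection preserves the uniform measure on this product of spherical caps. The product has measure at least $c_d\phi^{d-m}$, where a block with $d_j=1$ contributes a factor $1/2$. □

For each $u$, run the strategy of Theorem 3 on the real outcomes $\langle u_j,g_{t,j}\rangle$, placing its $j$th stake along $u_j$. The vector $(r_j)$ is legal in that game. Mixing over $u$ and applying Lemma 2 gives
$$L_\tau\ge c_d\,\epsilon\,T^{-2m-(d-m)/2}\,W_\tau^*=c_d\,\epsilon\,T^{-\rho}\,W_\tau^*\qquad(\tau\le T).\tag{6}$$

### 3.4 Data independent bound, no horizon

Let $q$ be nonincreasing with $\sum_tt^{\rho-1}q(t)<\infty$, so that $q(t)\to0$. For each $T$, give the strategy (6) the initial wealth $T^\rho(q(T)-q(T+1))/c_d$, and stop it after round $T$. The mixture has
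$$L_t\ge\sum_{T\ge t}(q(T)-q(T+1))\,W_t^*=q(t)W_t^* .$$
Its initial wealth is $c_d^{-1}\sum_t(t^\rho-(t-1)^\rho)q(t)\le\rho\, c_d^{-1}\sum_tt^{\rho-1}q(t)$. This proves the upper bound on $\mathcal C(q)$ in Theorem 1(a).

## 4 Upper Bounds on the Wealth of Any Betting Strategy

### 4.1 One coin

Consider one coin in $\mathbb R^k$. A *trial* is a finite randomized sequence of rounds of the following kind. In each round the earlier signs determine a vector $v$, the hint is $\|v\|$, and the outcome is $\pm v$ with a fresh fair sign. The signs seen so far also determine when the trial ends and whether it has *succeeded*. Write $D$ for its length, $S$ for the event of success, and $W^*$ for the oracle's wealth on the trial.

The next lemma is proved in Section 6.

**Lemma 3.** *There are an integer $B_k$ and a constant $c_k>0$ such that, for every integer $n\ge4$, some trial has nondecreasing hints in $[1,4/3]$, has first hint $1$, and satisfies*
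$$D\le B_kn,\qquad \mathbb ED\le B_k,\qquad \mathbb P(S)\le e^{1/2-n/32},\qquad \mathbb E[W^*\mathbf 1_S]\ge c_k\,n^{(k+1)/2}.$$

Under fair signs the gambler's expected wealth stays equal to $\epsilon$. So for a real coin, a single trial already forces regret $\ln T-O(1)$ with hints confined to $[1,4/3]$. Repeating trials at increasing scales forces the other $\ln T$.

We will use an elementary inequality. For nonincreasing $q\ge0$, a real $a\ge0$, and positive integers $B,n_0$, grouping the terms with $Bn\le t<B(n+1)$ gives
$$\sum_{t\ge1}t^aq(t)\le(Bn_0)^{a+1}q(1)+B(2B)^a\sum_{n\ge n_0}n^aq(Bn).\tag{7}$$

**Theorem 4.** *Let $q\ge0$ be arbitrary. Suppose that a strategy for one coin in $\mathbb R^k$ ensures $L_t\ge q(t)W_t^*$ for all $t$ and all sequences with $1=G_1\le G_2\le\cdots$. Then*
$$\epsilon\ge c_k\sum_{t\ge1}t^{(k+1)/2}q(t).$$

*Proof.* Zero outcomes show that $q\le\epsilon$. By padding we may replace $q(t)$ with $\sup_{s\ge t}q(s)$, so assume that $q$ is nonincreasing.

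Choose $n_0\ge4$ with $\sum_{n\ge n_0}e^{1/2-n/32}\le1/4$, and fix $J\ge n_0$. Run independent trials with $n=n_0,\dots,J$, stopping at the first success. Multiply the hints and outcomes of trial $n$ by a deterministic number $\sigma_n$. Take $\sigma_{n_0}=1$, and let each later $\sigma_n$ be twice the largest possible sum of all earlier hints. The hints are then nondecreasing.

Any $\beta$ legal in the scaled trial $n$ has $\|\beta\|\le1/\sigma_n$. It is therefore legal in all earlier rounds, and its wealth over those rounds is at least $1-\sum_tG_t/\sigma_n\ge1/2$. So at the end of trial $n$ the oracle has at least $W^{*,n}/2$, where $W^{*,n}$ is its wealth on that trial alone. Scaling does not change $W^{*,n}$.

Let $E_n$ be the event that all trials before $n$ fail and together last at most $2B_kn$ rounds. By Markov's inequality, $\mathbb P(E_n)\ge1-\frac14-\frac12=\frac14$. The event $E_n$ is independent of trial $n$.

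Let $S_n$ be the event that trial $n$ succeeds. The events $E_n\cap S_n$ are disjoint, and on $E_n\cap S_n$ play ends by round $3B_kn$. The wealth is a nonnegative martingale on a finite tree, so
$$\epsilon=\mathbb EL_{\rm end}\ge\sum_{n=n_0}^J\frac{q(3B_kn)}2\,\mathbb P(E_n)\,\mathbb E[W^{*,n}\mathbf 1_{S_n}]\ge\frac{c_k}8\sum_{n=n_0}^Jn^{(k+1)/2}q(3B_kn).$$
Let $J\to\infty$, and apply (7) with $q(1)\le\epsilon$. □

**Corollary 1.** *For one coin in $\mathbb R^k$, every strategy with initial wealth $L_0\ge0$, every $n\ge1$ and every $\sigma>0$, there are a sequence of $n$ rounds and a vector $v$, legal in all of them, such that*
$$0<\|v\|\le1/\sigma,\qquad W_n(v)>0,\qquad L_n\le C_k\,n^{-(k+3)/2}L_0\,W_n(v).$$

*Proof.* By rescaling, assume $\sigma=1$. If $L_0=0$, use unit hints and zero outcomes. Otherwise take $q(t)=C_kn^{-(k+3)/2}L_0\mathbf 1\{t\le n\}$, with $C_k$ so large that the conclusion of Theorem 4 fails. Some sequence with $G_1=1$ then has $L_t<q(t)W_t^*$ at a time $t\le n$. Pad it to length $n$. The inequality is strict, so it also holds for a nonzero legal $v$ near the maximizer. □

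### 4.2 Many coins

The adversary now plays the coins one after another. It maintains a *witness*: a vector $\beta$, legal in all rounds so far, with $W_t(\beta)>0$.

For $0<\delta<1$, the vector $(1-\delta)\beta$ is interior to the legal set. By continuity, there are $\delta\in(0,1)$ and $\sigma>0$ such that, for every $v$ with $\|v\|\le1/\sigma$,
$$(1-\delta)\beta+v\ \text{ is legal so far, and }\ W_t((1-\delta)\beta+v)\ge W_t(\beta)/2.\tag{8}$$

Suppose that $\beta_j=0$. The adversary can play $n$ more rounds on coin $j$ as in Corollary 1, with this $\sigma$ and with zero hints on all other coins. By (8), the vector $(1-\delta)\beta+v$, with $v$ placed in block $j$, is a new witness. The ratio of the gambler's wealth to the witness's wealth is multiplied by at most
$$2C_{d_j}\,n^{-(d_j+3)/2}.\tag{9}$$

*Proof of the lower bound in Theorem 1(a).* Suppose that a strategy ensures $L_t\ge q(t)W_t^*$. Take any history of $t$ rounds in which only coin 1 has nonzero hints. As witness, take a maximizer supported on coin 1. Apply (9) to coins $2,\dots,m$ with $n=t$. Writing $\rho_1=(d_1+3)/2$, we obtain
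$$q(mt)\le\frac{L_{mt}}{W_{mt}^*}\le C_d\,t^{-(\rho-\rho_1)}\frac{L_t}{W_t^*}.$$
So, restricted to coin 1, the strategy guarantees the share $C_d^{-1}t^{\rho-\rho_1}q(mt)$. Theorem 4 yields $\epsilon\ge c_d\sum_tt^{\rho-1}q(mt)$. Inequality (7) and $q(1)\le\epsilon$ finish the proof. The claim for $m=1$ with nondecreasing hints follows directly from Theorem 4. □

*Proof of the lower bound in Theorem 1(c).* Let $n=\lfloor T/(2d)\rfloor\ge T/(4d)$, and start with the witness $0$. There are $d$ phases, each of which selects one coin. The witness is supported on the selected coins, and these receive zero hints from then on.

Consider a phase with $k$ unselected coins, and choose $\delta,\sigma$ as in (8). For $n$ rounds, give all $k$ coins the same hints and outcomes. The sum of the gambler's fractions on them is a legal strategy for one real coin. Corollary 1 supplies the sequence and a number $r$ with $0<|r|\le1/\sigma$. For every unselected $j$, the vector $(1-\delta)\beta+r\mathbf e_j$ is a witness, where $\mathbf e_j$ is the $j$th basis vector. For each of these witnesses the wealth ratio has been multiplied by at most $2C_1n^{-2}$.

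Keep $2^{\lfloor\log_2k\rfloor}$ of these coins as candidates, and play $\lfloor\log_2k\rfloor$ further rounds. In each, give the candidates the hint $1/|r|$ and all other coins the hint zero. Split the candidates into two halves, with outcome $1/r$ on one half and $-1/r$ on the other. Choose the assignment under which the gambler does not gain, and keep the half with outcome $1/r$. Its witnesses remain legal and double their wealth. Select the last surviving coin.

The whole phase multiplies the ratio by at most $4C_1/(kn^2)$. All phases together take at most $dn+d\log_2d\le T$ rounds. After padding, and using $d!\ge(d/e)^d$,
$$\frac{\epsilon W_T^*}{L_T}\ge d!\left(\frac{n^2}{4C_1}\right)^d\ge\left(\frac{T^2}{64eC_1d}\right)^d.\qquad\square$$

## 5 Applications

We apply the duality between reward and regret [McMahan and Orabona, 2014] to online convex optimization on $\mathbb R^d$. The learner plays $w_t$ against a convex loss $f_t$ and observes $g_t\in-\partial f_t(w_t)$. Assume that bounds $G_{t,j}\ge\|g_{t,j}\|$ are announced before $w_t$ is chosen. This holds for linear models with a Lipschitz loss, because the features are seen before predicting.

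**Corollary 2.** *For every $\epsilon>0$, some algorithm ensures, for all $T$ and all $u\in\mathbb R^d$,*
$$\sum_{t\le T}\big(f_t(w_t)-f_t(u)\big)\le\epsilon+\sqrt{2V(u)\Lambda}+2H(u)\Lambda,$$
*where*
$$\Lambda=1+\ln\left(1+C_d\,T^\rho\ln^2(T+1)\,\frac{\sqrt{V(u)}+H(u)}{\epsilon}\right).$$

*Proof.* Play the stakes of Theorem 1(a) with $q(t)=\epsilon/(C_dt^\rho\ln^2(t+1))$. Initial wealth $\epsilon$ suffices if $C_d$ is large enough. By convexity the regret is at most $\epsilon+X-L_T$, so we may assume $X>0$.

Put $y=X^2/(2V+2HX)$ and $\psi(y)=\sqrt{2Vy}+2Hy$. Solving for $X$ gives $X\le\psi(y)$. By Lemma 1, the regret is at most $\epsilon+\psi(y)-q(T)e^y$. For $y\ge\Lambda$ this expression is nonincreasing in $y$, because $\psi'(y)\le2(\sqrt V+H)\le q(T)e^y$. Since $\psi$ is increasing, the expression never exceeds $\epsilon+\psi(\Lambda)$. □

The variance in this bound is measured only along $u$. The bound contains no ratio of hints, and it is unchanged when any one block of the data is rescaled and the same block of $u$ is rescaled inversely.

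## 6 Proofs

*Proof of Lemma 3.* The trial is designed to locate an unknown fraction $\beta$ in
$$\Theta=\{\beta\in\mathbb R^k:\ \|\beta\|\le1,\ \langle\beta,\mathbf e_1\rangle\ge3/4\}.$$
It finds the direction of $\beta$ to precision $n^{-1/2}$. It finds the norm to the finer precision $1/n$ by moving the boundary of the legal set toward $\beta$, which lowers the variance of the signs under the law tilted by $\beta$.

**The trial.** Let $I=\lfloor\log_2n\rfloor\ge2$.

1. *Screening.* Play up to $n$ rounds with outcomes $\pm\mathbf e_1$, and let $Z_t$ be the sum of the first $t$ signs. End the trial in failure as soon as $Z_t<t/4-2$. If this does not happen in these $n$ rounds, the trial succeeds and continues with steps 2 and 3.
2. *Direction.* For each $l\le k$, play $128kn$ rounds with outcomes $\pm\mathbf e_l$. Let $\hat\beta\in\mathbb R^k$ be the vector of average signs. Set $u=\hat\beta/\|\hat\beta\|$, or $u=\mathbf e_1$ if $\hat\beta=0$.
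3. *Norm.* Set $b_2=1$. For $i=2,\dots,I$, play $r_i=\lceil2^{13+(I+i)/2}\rceil$ rounds with outcomes $\pm u/b_i$. Let $\hat y_i$ be $b_i$ times the average sign in these rounds. Let $b_{i+1}$ be the point of $[3/4,b_i]$ closest to $\hat y_i+2^{-i-2}$.

The hints start at 1, are nondecreasing, and are at most $1/b_{I+1}\le4/3$. Since $\sum_ir_i=O(2^I)$, the length is at most $C_kn$.

**Duration and probability of success.** Under fair signs, $\mathbb Ee^{Z_t/4}\le e^{t/32}$. By Markov's inequality, the screening survives round $t$ with probability at most $e^{1/2-t/32}$. This gives the bound on $\mathbb P(S)$, and
$$\mathbb ED\le1+\sum_{t\ge1}e^{1/2-t/32}+C_kn\,e^{1/2-n/32}.$$
The right side is bounded uniformly in $n$.

**A small random set of legal fractions.** On $S$, let $K$ be the set of $\beta\in\Theta$ for which $x=\|\beta\|$ and $y=\langle\beta,u\rangle$ satisfy
$$y>0,\qquad x^2-y^2\le\frac1{16n},\qquad x\le b_{I+1}\le x+2^{-I-1}.\tag{10}$$
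Off $S$, let $K$ be empty. Every $\beta\in K$ is legal throughout the trial. Since $x\ge3/4$, the first two conditions imply
$$0\le x-y\le\frac1{12n}\le2^{-I-3}.\tag{11}$$
On $K$, therefore, $y$ lies in an interval of length $2^{-I}\le2/n$, and the component of $\beta$ orthogonal to $u$ has norm at most $1/(4\sqrt n)$. Thus
$$\operatorname{vol}(K)\le2n^{-(k+1)/2}.\tag{12}$$

**Change of measure.** For $\beta\in\Theta$, define a law $Q_\beta$ on the signs as follows. In a round with outcomes $\pm v$, the plus sign has probability $(1+\langle\beta,v\rangle)/2$ if $\beta$ is legal in that round, and probability $1/2$ otherwise. On the event $\{\beta\in K\}$, the likelihood ratio of $Q_\beta$ to the fair law is $W_D(\beta)\le W^*$. We show that
$$Q_\beta(\beta\in K)\ge1/2.\tag{13}$$

In step 1 the signs are independent with mean at least $3/4$. By Hoeffding's lemma, $\exp(t/4-Z_t)$ is a nonnegative supermartingale starting at 1. By the maximal inequality, the screening fails with probability at most $e^{-2}$.

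In step 2, $\|\hat\beta-\beta\|^2$ has mean at most $1/(128n)$. So it is at most $1/(16n)$ except with probability $1/8$. In that case $\|\hat\beta-\beta\|<\|\beta\|$, which gives $y>0$. Moreover $x^2-y^2$ is the squared distance from $\beta$ to the line spanned by $\hat\beta$, so it is at most $1/(16n)$. The first two conditions of (10) then hold, and so does (11).

In step 3 we maintain the invariant $x\le b_i\le x+2^{-i}$, which holds for $i=2$. Condition on a past in which the invariant and (11) hold. Then $\hat y_i$ has mean $y$ and variance
$$\frac{b_i^2-y^2}{r_i}\le\frac{2(b_i-y)}{r_i}\le\frac{2^{2-i}}{r_i}.$$
By Chebyshev's inequality, $|\hat y_i-y|\le2^{-i-3}$ except with probability $2^{i+8}/r_i\le2^{-5-(I-i)/2}$. When this estimate holds, (11) gives
$$\hat y_i+2^{-i-2}\in[x,\,x+2^{-i-1}].$$
The interval $[3/4,b_i]$ contains $x$, so $b_{i+1}$ also lies in $[x,x+2^{-i-1}]$. This is the invariant for $i+1$. The failure probabilities in step 3 sum to less than $1/8$, and the invariant for $I+1$ is the last condition of (10).

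Since $e^{-2}+\frac18+\frac18<\frac12$, we have proved (13).

**Conclusion.** By (12), Fubini's theorem and (13),
$$2n^{-(k+1)/2}\,\mathbb E[W^*\mathbf 1_S]\ \ge\ \mathbb E\int_KW_D(\beta)\,d\beta\ =\ \int_\Theta Q_\beta(\beta\in K)\,d\beta\ \ge\ \frac{\operatorname{vol}(\Theta)}2 .$$
The set $\Theta$ has positive volume depending only on $k$, which proves the lemma. □
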